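# Partial Residuals as an Oracle Sample: Total Variation Limit and Le Cam Deficiency in Additive Regression with Smooth Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two stage estimators of an additive regression subtract a pilot fit of the nuisance components and treat the partial residuals as a univariate sample. We approximate the joint distribution of all $n$ partial residuals in total variation. The pilot is an undersmoothed least squares or smooth M-estimator on linear splines with $o(\sqrt n/\log n)$ knots, computed from the same data, with no sample splitting or randomization. We assume a fixed number of regressors with a density bounded away from zero and infinity, components of Hölder smoothness above one, and independent errors with a smooth density and six moments. The partial residuals are then asymptotically indistinguishable from an oracle sample whose regression function has been moved by an independent Gaussian curve of size $n^{-1/2}$. Their distance to the oracle sample itself has an explicit limit. If the log error density has a negative second derivative, the maximum likelihood pilot attains the smallest limit available to any transformation of the data. This identifies the limiting Le Cam deficiency of the additive model with respect to the oracle model, which does not depend on the error law. For least squares, the approximation fails when the number of knots is of order $\sqrt n$. The results cover arbitrary second stages, including those with data driven bandwidths.

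**Keywords and Phrases.** additive nonparametric regression; two stage estimation; partial residuals; stochastic bandwidths; contiguity; Le Cam deficiency.

**JEL classifications.** C13; C14.

## 1 Introduction

Let $\{(Y_i,X_i,Z_i)\}_{i=1}^n$ be a random sample from the additive model

$$Y=m(X)+g(Z)+\epsilon,\qquad g(z)=\sum_{j=1}^q g_j(z_j),\tag{1}$$

where $X\in[0,1]$, $Z\in[0,1]^q$, and $m$ is the object of interest. Stone (1985) showed that additivity allows $m$ to be estimated at a univariate rate. Much of the later literature compares estimators of $m$ with those of an *oracle*, who knows $g$ and therefore observes $\{(X_i,m(X_i)+\epsilon_i)\}_{i=1}^n$. Two stage estimators imitate the oracle directly. They compute a pilot $\hat g$ and apply a univariate method to the partial residuals $Y_i-\hat g(Z_i)$.

The imitation has been justified one class of methods at a time. Linton (1997) and Kim, Linton and Hengartner (1999) treat kernel smoothing after a marginal integration pilot. Horowitz and Mammen (2004) and Wang and Yang (2007) do so after series and spline pilots, and Mammen, Linton and Nielsen (1999) obtain the oracle limit for smooth backfitting. Horowitz, Klemelä and Mammen (2006) and Gregory, Mammen and Wahl (2021) cover whole families of smoothers that are insensitive to presmoothing and depend continuously on the responses.

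Martins-Filho and Yang (2004) stressed that the distribution theory for two stage estimators assumed nonstochastic bandwidths, whereas applications select them from the data. They turned to simulation, and found that these estimators deteriorate when the regressors are strongly correlated. Particular selectors have been analyzed, for example by Mammen and Park (2005) for smooth backfitting. A general selector, however, can be a discontinuous function of all the responses. To analyze it one needs the joint distribution of the partial residuals. This raises two questions. How close is that distribution to the distribution of the oracle sample? Could any other use of the data come closer?

We answer both for linear spline pilots, a design density bounded away from zero and infinity, and smooth errors independent of the regressors (Assumptions 1–4 below). Theorem 1 shows that, up to a vanishing total variation error, the partial residuals are distributed as

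$$m(X_i)+n^{-1/2}\tau\,\xi(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$

where $\tau$ is a constant and $\xi$ is an explicit Gaussian curve independent of the $(X_i,\epsilon_i)$. The pilot error at a single observation is of larger order than $n^{-1/2}$, and the residuals satisfy a growing number of exact constraints. Neither fact can be detected once the $Z_i$ are set aside.

Theorem 2 shows that no transformation of the data, randomized or not, reproduces the oracle sample with worst case limiting error below

$$\Big\|\bigotimes_k N(0,1)-\bigotimes_k N\big(0,(1-\rho_k^2)^{-1}\big)\Big\|,$$

where the $\rho_k$ are canonical correlations between $X$ and $Z$. When the log error density has a negative second derivative, the partial residuals of the maximum likelihood pilot attain this bound.

The closest earlier work is Jirak, Meister and Rohde (2026). For Gaussian errors and a known design density, they prove that (1) is asymptotically equivalent to a white noise model governed by a multiplication operator plus a Hilbert–Schmidt operator. They also give a setting in which the second operator is negligible. Hilbert–Schmidt norms appear as well in the risk bounds of Wahl (2014). Our results measure the exact cost of this dependence, allow non-Gaussian errors, and concern the residuals that are actually computed. Residuals of regressions with many parameters have been studied through their empirical distribution, as in Mammen (1996). We know of no earlier approximation of their whole joint law in this setting. Our proof borrows the change of variables and exponential tilting used for densities of M-estimators by Field (1982) and Skovgaard (1990). Here the dimension grows, and the tilt is applied to the discarded regressors with the residuals held fixed.

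Section 2 defines the procedures. Section 3 gives the results and their consequences for bandwidth selection, and Section 4 concludes. Proofs are in the appendix.

## 2 Estimators under Study

We write $W=(X,Z)$ and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. The intercept is absorbed in $m$, and the model is identified by $\int g_j\omega_j=0$ for given densities $\omega_j$ on $[0,1]$, for example $\omega_j\equiv1$.

### 2.1 Pilot Estimator

Let $\mathcal S$ be the space of continuous functions on $[0,1]$ that are linear on each of $J$ cells of equal length. Let $B(x)\in\Re^{J+1}$ be an orthonormal basis of $\mathcal S$. For each $j$, take an $L^2(\omega_j)$-orthonormal basis of $\{u\in\mathcal S:\int u\omega_j=0\}$, evaluated at $z_j$. Stack these in $\phi(z)\in\Re^K$, $K=qJ$, and put $\Psi=(B^\top,\phi^\top)^\top$. Given an increasing score function $\eta$, the pilot solves

$$\sum_{i=1}^n\Psi(W_i)\,\eta\big(Y_i-B(X_i)^\top\hat\alpha-\phi(Z_i)^\top\hat\beta\big)=0.\tag{2}$$

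Least squares corresponds to $\eta(t)=t$. Under Assumption 3 the solution exists and is unique when the design matrix has full column rank. Otherwise we set it to zero.

### 2.2 Two Stage and Oracle Procedures

The partial residuals are $\tilde Y_i=Y_i-\phi(Z_i)^\top\hat\beta$. A *two stage procedure* is any measurable function of $\{(X_i,\tilde Y_i)\}_{i=1}^n$. We use three laws:

- $P_{m,g}$, the law of the full data;
- $\tilde P_{m,g}$, the law of $\{(X_i,\tilde Y_i)\}_{i=1}^n$;
- $Q_m$, the law of the oracle sample.

All three depend on $n$.

### 2.3 Regressor Dependence

Let $\mathcal H$ be the space of square integrable additive functions of $Z$ that satisfy the identifying restrictions. Define $\mathcal E:\mathcal H\to L^2(f_X)$ by $\mathcal Ev(x)=E(v(Z)|X=x)$, where $f_X$ is the density of $X$. Under Assumption 1 this operator has a bounded kernel, so it is Hilbert–Schmidt. Its norm is below one because $E\,\mathrm{Var}(v(Z)|X)\ge cEv(Z)^2$ on $\mathcal H$.

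Write its singular value decomposition as $\mathcal Ev_k=\rho_ke_k$, with $1>\rho_1\ge\rho_2\ge\dots$ and $\sum\rho_k^2<\infty$, keeping only the positive $\rho_k$. When $\omega_j$ is the marginal density of $Z_j$, these are the canonical correlations between functions of $X$ and additive functions of $Z$. For other $\omega_j$ they also reflect uncertainty about the intercept. With independent standard normal $N_k$, put

$$\lambda_k=\frac{\rho_k^2}{1-\rho_k^2},\qquad \xi=\sum_k\lambda_k^{1/2}N_ke_k,\qquad \Delta(\kappa)=\Big\|\bigotimes_kN(0,1)-\bigotimes_kN(0,1+\kappa\lambda_k)\Big\|.\tag{3}$$

Finally, let $\mu(x)=E(\phi(Z)|X=x)$ and $G=E\,\mathrm{Cov}(\phi(Z)|X)$.

## 3 Asymptotic Approximations and Bandwidth Selection

**Assumption 1** *The number $q\ge1$ is fixed. The density $f$ of $W$ on $[0,1]^{1+q}$ and the densities $\omega_j$ are fixed and bounded away from zero and infinity.*

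**Assumption 2** *The error is independent of $W$, $E\epsilon^6<\infty$, and $\epsilon$ has a positive density $p$. The function $\ell=\log p$ has bounded derivatives of orders two, three and four. We write $\psi=\ell'$ and $\mathcal I=E\psi(\epsilon)^2$.*

**Assumption 3** *The score $\eta$ has bounded derivatives of orders one, two and three, with $\eta'>0$ and $E\eta(\epsilon)=0$. It is scaled so that $E\eta'(\epsilon)=1$, which does not affect (2). We write $\tau^2=E\eta(\epsilon)^2$.*

**Assumption 4** *(a) The pair $(m,g)$ lies in the set $\Theta$ on which $m,g_1,\dots,g_q$ have Hölder norm of order $s\in(1,2]$ at most $L$, where $L>0$. (b) $J$ is nonstochastic, $nJ^{-2s}\to0$ and $J\log n/\sqrt n\to0$.*

No smoothness of $f$ is required. Assumption 2 admits normal and logistic errors, and Student errors with more than six degrees of freedom. The choice $J=\lceil\sqrt n/\log^2n\rceil$ satisfies Assumption 4(b) for every $s>1$. The least squares pilot therefore needs no knowledge of $f$, $p$ or $s$.

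### 3.1 Distribution of the Partial Residuals

Let $\phi^\top\beta$ be the projection of $g$ on the span of $\phi$ in $L^2(\prod_j\omega_j)$. Define the mixture $\bar Q_m=E\,Q_{m+\tau\xi/\sqrt n}$, where the expectation is over $\xi$.

**Theorem 1** *Suppose that Assumptions 1–4 hold, and let $\theta^*\sim N(0,\tau^2G^{-1}/n)$ be independent of $\{(X_i,\epsilon_i)\}_{i=1}^n$. Then, uniformly over $\Theta$:*

*(i) the total variation distance between the laws of*

$$\Big(\hat\beta-\beta,\ \{(X_i,\tilde Y_i)\}_{i=1}^n\Big)\quad\text{and}\quad\Big(\theta^*,\ \{(X_i,\ m(X_i)-\mu(X_i)^\top\theta^*+\epsilon_i)\}_{i=1}^n\Big)$$

*converges to zero;*

*(ii) $\|\tilde P_{m,g}-\bar Q_m\|\to0$.*

*Proof* See appendix.

Part (i) is a counterpart of the independence between coefficients and residuals in the Gaussian linear model. It holds for non-Gaussian errors and a growing number of coefficients. The pilot affects the second stage only through the conditional mean of its error given $X$.

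### 3.2 Distance to the Oracle

The Le Cam deficiency of the additive model with respect to the oracle model is

$$d_n=\inf_M\sup_{(m,g)\in\Theta}\|MP_{m,g}-Q_m\|.$$

The infimum is over all Markov kernels $M$, which may use $f$ and $p$. Every oracle procedure with loss in $[0,1]$ can be imitated in the additive model with a risk increase arbitrarily close to $d_n$, or smaller; see Torgersen (1991).

**Theorem 2** *Suppose that Assumptions 1, 2 and 4(a) hold.*

*(i) If Assumptions 3 and 4(b) also hold, then $\|\tilde P_{m,g}-Q_m\|\to\Delta(\tau^2\mathcal I)$ uniformly over $\Theta$.*

*(ii) $\liminf_n d_n\ge\Delta(1)$.*

*(iii) If $\ell''<0$, then $d_n\to\Delta(1)$. The limit is attained by the partial residuals of the maximum likelihood pilot, $\eta=-\psi/\mathcal I$, for any $J$ satisfying Assumption 4(b).*

*Proof* See appendix.

For normal errors, ordinary least squares partial residuals are thus an asymptotically optimal imitation of the oracle sample. Sample splitting and added noise cannot improve on them.

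The constant $\Delta(1)$ is the same for all error laws in (iii), and it does not depend on $s$ or $L$. It vanishes only if $\mathcal E=0$, it is below one because $\sum\lambda_k<\infty$, and it approaches one as $\rho_1\to1$. For example, take $q=1$, $\omega_1\equiv1$ and $f(x,z)=1+2\rho\cos2\pi(x-z)$ with $0<\rho<1/2$. There are two canonical correlations, both equal to $\rho$. Comparing two exponential distributions gives

$$\Delta(1)=\rho^2(1-\rho^2)^{(1-\rho^2)/\rho^2},$$

which is about $0.024$ at $\rho=0.25$.

### 3.3 Number of Knots

For least squares, the upper bound on $J$ in Assumption 4(b) is sharp up to the logarithm.

**Theorem 3** *Suppose that Assumptions 1–3 and 4(a) hold with $\eta(t)=t$. Let $J\log n/n\to0$ and $J/\sqrt n\to c_*\in(0,\infty]$. Then $\liminf_n\|\tilde P_{m,g}-\bar Q_m\|>0$. If $c_*=\infty$, both $\|\tilde P_{m,g}-\bar Q_m\|$ and $\|\tilde P_{m,g}-Q_m\|$ converge to one.*

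*Proof* See appendix.

### 3.4 Data Driven Bandwidth Selection

**Corollary 1** *Suppose that Assumptions 1–4 hold, and fix $(m,g)\in\Theta$. Let $U_n$ be any measurable $\Re^k$-valued function of a univariate sample. It may depend on $m$.*

*a) $\tilde P_{m,g}$ and $Q_m$ are mutually contiguous. In particular, $U_n=o_p(1)$ under one of them if and only if this holds under the other.*

*b) Suppose that, for every $u\in L^2(f_X)$, $U_n$ has a limit law $\mathcal L_u$ under $Q_{m+u/\sqrt n}$. Then its limit law under $\tilde P_{m,g}$ is the mixture $E\mathcal L_{\tau\xi}$.*

*c) Suppose that, under $Q_m$, $U_n$ has a limit law and $U_n=U_n^0+o_p(1)$. Suppose that $U_n^0$ uses only the design points and the responses with $X_i\in A_n$, for nonstochastic sets $A_n$ of vanishing Lebesgue measure. Then $U_n$ has the same limit law under $\tilde P_{m,g}$.*

*Proof* See appendix.

Let $\hat m(\cdot\,;h)$ be a local linear smoother with a compactly supported kernel, and let $\hat h$ be any selector. By a), if $\hat h$ is consistent in the univariate model, or if its average squared error is optimal there in probability, then the same holds when it is applied to the partial residuals.

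Suppose also that $\hat m(x;\hat h)-\hat m(x;h_n)=o_p((nh_n)^{-1/2})$ in the univariate model, for some nonstochastic $h_n\to0$. Martins-Filho and Saraiva (2012) give conditions for such an equivalence. By c), the univariate normal limit then carries over to the two stage estimator with its data driven bandwidth. The selector needs no separate analysis in the additive model.

Part b) shows how the oracle limit can fail. If $m$ is linear, $E\epsilon=0$, and the second stage fits a line by least squares, the limit of $\sqrt n(\hat m-m)$ gains an independent term, namely the projection of $\tau\xi$ on linear functions.

## 4 Conclusion

Under Assumptions 1–4, partial residuals behave in total variation like an oracle sample with an independent Gaussian shift of order $n^{-1/2}$. This reduces questions about the limiting distribution of a two stage procedure to univariate questions. When $\ell''<0$ it also gives the exact limiting deficiency caused by not knowing the other components.

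The results concern one component at a time and a spline pilot with a nonstochastic number of knots. They do not cover kernel pilots, such as those in Martins-Filho and Yang (2004), or heteroscedastic errors. The logarithmic gap between Theorems 1 and 3 also remains.

## 5 Appendix

The constants $c,C$ are positive and do not depend on $n$. We write $|\cdot|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $\Psi_i,B_i,\phi_i,\mu_i$ for values at observation $i$. Put $H=E\Psi\Psi^\top$ and $\delta=(K\log n/n)^{1/2}$. Under Assumption 4(b), $\sqrt n\,\delta^2\to0$. We use three elementary facts.

First, $\|u\|_\infty^2\le CJ\|u\|_2^2$ on $\mathcal S$, so $|\Psi|^2\le CK$. The system $\Psi$ is orthonormal for the density $\prod_j\omega_j$. Hence $H$, $G$, and the covariance of $\phi$ under any density bounded away from zero and infinity all have eigenvalues in $[c,C]$. By Bessel's inequality, $|E(U\Psi)|^2\le CEU^2$ for every random variable $U$, and $|\int a\phi|\le C\|a\|_2$ for every function $a$. In particular $|\mu|\le C$.

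Second, integration by parts gives $E(\psi^2+\psi')(\epsilon)=0$ and $E(\psi\eta)(\epsilon)=-1$.

Third, $\int(\sqrt{p(t-a)}-\sqrt{p(t)})^2dt\le a^2\mathcal I/4$. Therefore two regression samples of size $n$, whose regression functions differ by $u(W)$, have total variation distance at most

$$\tfrac12\big(n\,\mathcal I\,Eu(W)^2\big)^{1/2}.\tag{4}$$

The proof of Theorem 1 uses Lemmas 1–3, which are given at the end.

**Theorem 1.** *Proof*

*Step 1: reductions.* The functions $m$ and $g$ are within $CJ^{-s}$ of their spline projections in $L^2$. By (4) we may replace them by these projections, uniformly over $\Theta$. The design matrix has full rank with probability tending to one (see the proof of Lemma 1), and (2) is then equivariant. So we may take $m=g=0$.

To work with densities, let $\zeta$ be independent of the data and uniform on the centered ball of radius $t\le1/n$ in $\Re^K$. Denote its density by $\pi_t$. Let $\vartheta=(\theta_0,\theta)$ solve

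$$\sum_iB_iw_i=0,\qquad\sum_i\phi_iw_i=\zeta,\qquad\text{where } w_i=\eta(\epsilon_i-R_i),\quad R_i=\Psi_i^\top\vartheta.\tag{5}$$

Set $\vartheta=0$ if there is no unique solution. Put $r(z)=\phi(z)^\top\theta$ and $y_i=\epsilon_i-r(Z_i)$.

For fixed $n$, the inverse function theorem shows that $(\theta,y)\to(\hat\beta,\tilde Y)$ in probability as $t\to0$. Total variation distance is lower semicontinuous under weak convergence. It thus suffices to prove (i) for $(\theta,y)$ along an arbitrary sequence $t=t_n\in(0,1/n]$.

*Step 2: an exact density.* Condition on $X_1,\dots,X_n$. Let $\mathbf B$ and $\Phi$ be the matrices with rows $B_i^\top$ and $\phi_i^\top$. Since $w_i=\eta(y_i-B_i^\top\theta_0)$, the first equation in (5) determines $w=w(y)$ without reference to $Z$. Its derivative is

$$\dot w=\mathbf D-\mathbf D\mathbf B(\mathbf B^\top\mathbf D\mathbf B)^{-1}\mathbf B^\top\mathbf D,\qquad\mathbf D=\mathrm{diag}\{\eta'(\epsilon_i-R_i)\}.$$

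Given $Z_1,\dots,Z_n$, we have $(\epsilon,\zeta)=(y+\Phi\theta,\Phi^\top w(y))$. This map has absolute Jacobian $\mathcal J=\det(\Phi^\top\dot w\,\Phi)$. Write $f_i(z)=f(z|X_i)$. On the event that (5) has a unique solution, the density of $(\theta,y,Z_1,\dots,Z_n)$ is

$$\mathcal J\;\pi_t\Big(\sum_iw_i\phi(z_i)\Big)\prod_ip(y_i+r(z_i))f_i(z_i).\tag{6}$$

Define

$$\epsilon_i^*=y_i+\mu_i^\top\theta,\qquad u_i(z)=r(z)-\mu_i^\top\theta,\qquad T_i(z)=\ell(\epsilon_i^*+u_i(z))-\ell(\epsilon_i^*)+\tau^{-2}w_iu_i(z),$$

$$\Lambda_i=\log\int e^{T_i}f_i,\qquad\tilde f_i=e^{T_i-\Lambda_i}f_i,\qquad V=\frac1n\sum_iw_i^2\,\mathrm{Cov}_{\tilde f_i}(\phi).$$

All of these are functions of $(X,\theta,y)$ alone. The density (6) equals

$$\prod_ip(\epsilon_i^*)\cdot\exp\Big(\sum_i\Lambda_i-\tau^{-2}\sum_iw_iu_i(z_i)\Big)\cdot\mathcal J\cdot\pi_t\Big(\sum_iw_i\phi(z_i)\Big)\prod_i\tilde f_i(z_i).\tag{7}$$

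*Step 3: a one sided bound.* By Lemma 1, $\max_i|w_i-\eta(\epsilon_i)|=o_p(1)$. Together with Lemma 2 a) and the law of large numbers, this shows that $(w_i,\tilde f_i)_{i\le n}$ satisfies the hypotheses of Lemma 3 with probability tending to one, for a small enough constant $c_0$.

The event $\mathcal O$ of that lemma also has probability tending to one. Indeed, with probability tending to one every index with $2c_0\le|\eta(\epsilon_i)|\le1/(2c_0)$ is active. The probability that these indices miss a required cell is at most $2Ke^{-cn/K}$.

Let $\Omega_n$ be the event that all of this holds, that (5) has a unique solution, and that the remainders in Lemma 2 b)–e) are at most $\iota_n$ in absolute value. Choose $\iota_n\to0$ so slowly that $P(\Omega_n)\to1$.

Restrict (7) to $\Omega_n$, bound its second and third factors by Lemma 2, and integrate over $z_1,\dots,z_n$. Since $\pi_t$ integrates to one, Lemma 3 bounds the remaining integral by $(1+o(1))\det(2\pi nV)^{-1/2}$. The density of $(\theta,y)$ on $\Omega_n$ is therefore at most

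$$(1+o(1))\,\frac{\det(nG)}{\det(2\pi n\tau^2G)^{1/2}}\exp\Big(-\frac{n\theta^\top G\theta}{2\tau^2}\Big)\prod_ip(y_i+\mu_i^\top\theta),$$

with a nonstochastic $o(1)$. Apart from the factor $1+o(1)$, this is the conditional density of the second vector in (i). If $P_1$ and $P_2$ are the two laws in (i), it follows that $P_1(A)\le(1+o(1))P_2(A)+P(\Omega_n^c)$ for all $A$. This proves (i).

*Step 4: the limiting curve.* Equip $\mathcal H$ with the equivalent inner product $E\,\mathrm{Cov}(v,\tilde v|X)$, with norm $\|\cdot\|_*$, and let $\mathbb W$ be an isonormal Gaussian process on it. Let $k_x$ represent the functional $v\mapsto\mathcal Ev(x)$. Then $\sup_x\|k_x\|_*<\infty$.

The functions $v_k/(1-\rho_k^2)^{1/2}$, together with a basis of the kernel of $\mathcal E$, form an orthonormal basis. Hence $x\mapsto\mathbb W(k_x)$ is a version of $\xi$. Let $\Pi_n$ be the projection on the span of $\phi$, and put

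$$\xi_n(x)=\mathbb W(\Pi_nk_x)=\mu(x)^\top G^{-1}\mathbb W(\phi).$$

Then $\tau\xi_n/\sqrt n$ has the law of $-\mu^\top\theta^*$. By dominated convergence,

$$E\int(\xi-\xi_n)^2f_X=\int\|k_x-\Pi_nk_x\|_*^2f_X(x)\,dx\to0.$$

Part (ii) now follows from (i) and (4). $\square$

**Theorem 2.** *Proof* Fix $k$. Let $e=(e_1,\dots,e_k)^\top$, $v=(v_1,\dots,v_k)^\top$ and $\Gamma=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. Put $\Delta_k(\kappa)=\|N(0,I)-N(0,I+\kappa\Gamma)\|$, which increases to $\Delta(\kappa)$ with $k$.

For $h\in\Re^k$, let $Q^h$ be the oracle law with regression function $(n\mathcal I)^{-1/2}h^\top e$. This model is differentiable in quadratic mean. Put $S_n=-(n\mathcal I)^{-1/2}\sum_ie(X_i)\psi(Y_i)$, where $Y_i$ here denotes the oracle response. Then

$$dQ^h/dQ^0=\exp\big(h^\top S_n-|h|^2/2+o_p(1)\big)\quad\text{under }Q^0.$$

The laws $Q^h$ and $Q^0$ are mutually contiguous, and $S_n\Rightarrow N(h,I)$ under $Q^h$ (van der Vaart, 1998, Chapters 6 and 7).

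(i) By Theorem 1 it suffices to find the limit of $\|\bar Q_m-Q_m\|$, which does not depend on $m$. By (4), truncating $\xi$ after $k$ terms changes this distance by at most $C(\sum_{l>k}\lambda_l)^{1/2}$, for every $n$. The truncated mixture has likelihood ratio

$$L_n=\int\frac{dQ^h}{dQ^0}\,dN(0,\kappa\Gamma)(h),\qquad\kappa=\tau^2\mathcal I.$$

For each $h$, contiguity makes $dQ^h/dQ^0$ uniformly integrable. For fixed $b$, its difference from $\exp(h^\top S_n-|h|^2/2)$ on $\{|S_n|\le b\}$ therefore tends to zero in $L^1(Q^0)$. The norm of this difference is at most $1+e^{b^2/2}$. Integrating over $h$ and then letting $b\to\infty$ gives $L_n=L_\infty(S_n)+o_p(1)$, where $L_\infty=dN(0,I+\kappa\Gamma)/dN(0,I)$. The distance $E(1-L_n)_+$ thus converges to $\Delta_k(\kappa)$. Now let $k$ increase.

(ii) Let $P^{h,h'}$ be the law of the full data with regression function $(n\mathcal I)^{-1/2}(h^\top e(X)+h'^\top v(Z))$. This model is differentiable in quadratic mean. Its information matrix is the Gram matrix of $(e,v)$. Since $Ee_l(X)v_{l'}(Z)=\rho_l1\{l=l'\}$, the $h$-block of its inverse is $I+\Gamma$.

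Let $A$ be the set on which the $N(0,I)$ density is at least the $N(0,I+\Gamma)$ density. It is a centered ellipsoid, so the loss $1_{A^c}$ is bowl shaped. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states that, for any estimators $\hat h_n$,

$$\sup_F\liminf_n\max_{(h,h')\in F}P^{h,h'}(\hat h_n-h\notin A)\ge N(0,I+\Gamma)(A^c),\tag{8}$$

where $F$ ranges over finite sets. Randomized estimators are covered by adjoining a uniform variable to each observation.

Take kernels $M_n$ that come within $1/n$ of the infimum $d_n$, and let $\hat h_n$ be $S_n$ computed from the output of $M_n$. Fix $F$. The functions $e$ and $v$ can be approximated arbitrarily well in $L^2$ by polynomials, additive and centered in the case of $v$. The corresponding regression functions lie in $\Theta$ for large $n$. By (4),

$$\max_F\|M_nP^{h,h'}-Q^h\|\le d_n+o(1).$$

The left side of (8) is therefore at most $N(0,I)(A^c)+\liminf_nd_n$. Hence $\liminf_nd_n\ge\Delta_k(1)$ for every $k$.

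(iii) The score $-\psi/\mathcal I$ satisfies Assumption 3 with $\tau^2\mathcal I=1$. Apply (i) and (ii). $\square$

**Theorem 3.** *Proof* As in Step 1 we may take $m=g=0$. The design matrix has full rank with probability tending to one, because $\delta\to0$. For a univariate sample, let $RSS$ be the residual sum of squares from the regression on $B(X_i)$, and put $S_n=n^{-1/2}(RSS-\tau^2(n-J-1))$.

If $\Pi$ is a projection matrix of rank $k$ that depends only on the regressors, then $\epsilon^\top\Pi\epsilon=\tau^2k+O_p(\sqrt k)$. So under $Q_0$,

$$S_n=n^{-1/2}\sum_i(\epsilon_i^2-\tau^2)+o_p(1).\tag{9}$$

The same holds under $\bar Q_0$, because adding a vector of norm $O_p(1)$ that is independent of $\epsilon$ changes $RSS$ by $O_p(1)$.

For the partial residuals, $RSS$ is the residual sum of squares of the full regression (2), which has rank $J+1+K$. The right side of (9) thus gains the term $-\tau^2K/\sqrt n$, which converges to $-\tau^2qc_*$. Both claims follow from the central limit theorem. $\square$

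**Corollary 1.** *Proof* By Theorem 1 we may replace $\tilde P_{m,g}$ with $\bar Q_m$. For each $u\in L^2(f_X)$, the laws $Q_{m+u/\sqrt n}$ and $Q_m$ are mutually contiguous.

If $Q_m(D_n)\to0$ for events $D_n$, dominated convergence gives $\bar Q_m(D_n)\to0$. Conversely, suppose $\bar Q_m(D_n)\to0$. Every subsequence then has a further subsequence along which $Q_{m+u/\sqrt n}(D_n)\to0$ for some $u$. Hence $Q_m(D_n)\to0$, which proves a). Part b) follows by dominated convergence.

For c), part a) gives $U_n-U_n^0=o_p(1)$ under $\bar Q_m$. The law of $U_n^0$ is unchanged if $\xi$ is replaced by $\xi1_{A_n}$. By (4), it is therefore within $C(E\int_{A_n}\xi^2f_X)^{1/2}\to0$ of its law under $Q_m$. $\square$

Lemmas 1 and 2 use the assumptions of Theorem 1 and the notation of Steps 1 and 2. Put

$$b_i=H^{-1}\Psi_i\eta(\epsilon_i),\qquad\vartheta^L=\frac1n\sum_ib_i,\qquad\bar\epsilon_i=1+|\epsilon_i|.$$

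Let $b_i^z$ and $\theta^L$ be the last $K$ coordinates of $b_i$ and $\vartheta^L$. Let $\mu^0$ be the coordinatewise projection of $\mu$ on $\mathcal S$ in $L^2(f_X)$, and put $\nu=\mu-\mu^0$. Since $\mathcal E$ is Hilbert–Schmidt and these projections converge strongly to the identity, $\gamma_n=E|\nu(X)|^2\to0$.

**Lemma 1** *With probability tending to one, (5) has a unique solution. Moreover:*

*a) $|\vartheta-\vartheta^L|=O_p(\delta^2)$, $|\vartheta|=O_p(\sqrt{K/n})$ and $\max_i|R_i|+\|r\|_\infty=O_p(\delta)$.*

*b) If the vectors $c_i=c_n(W_i,\epsilon_i)$ satisfy $|Ec_i|\le C$ and $E|c_i|^2\le CK$, then $\sum_ic_i^\top\vartheta=O_p(\sqrt n)$. If they depend on a parameter $z$ and the bounds are uniform, then $\int|\sum_ic_i(z)^\top\vartheta|\,dz=O_p(\sqrt n)$.*

*c) For nonstochastic functions $a_n:[0,1]\to\Re^K$, both $\sum_i(a_n(X_i)^\top\theta)^2$ and $n\int(a_n^\top\theta)^2f_X$ are $O_p(E|a_n(X)|^2)$.*

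*d) $\sum_iw_i\mu_i^\top\theta=o_p(1)$.*

*e) $n\int r^3f_Z=o_p(1)$, where $f_Z$ is the density of $Z$.*

*Proof* a) We have $\mathrm{Cov}(b_i)\le CI$, so $E|\vartheta^L|^2\le CK/n$. Each additive component of $\Psi^\top\vartheta^L$ attains its supremum norm at a knot. Its value there is an average of centered i.i.d. terms with variance at most $CK$ and modulus at most $CK\bar\epsilon_i$.

With probability tending to one, $\max_i\bar\epsilon_i\le n^{1/5}$. Truncation at this level changes the means by $O(\sqrt K/n)$. Bernstein's inequality and a union bound then show that each component has supremum norm $O_p(\delta+n^{1/5}\delta^2)=O_p(\delta)$.

The matrix Bernstein inequality (Tropp, 2012) states that $n$ independent centered symmetric $k\times k$ matrices, with norms at most $b$ and second moments of norm at most $b$, have an average of norm exceeding $x$ with probability at most $2k\exp(-cnx^2/(b+bx))$. Apply it with $b=CK$. Both $n^{-1}\sum\Psi_i\Psi_i^\top$ and $n^{-1}\sum\eta'(\epsilon_i)\Psi_i\Psi_i^\top$ then equal $H+O_p(\delta)$ in operator norm.

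Let $F(x)=n^{-1}\{\sum_i\Psi_i\eta(\epsilon_i-\Psi_i^\top x)-(0,\zeta)\}$. Taylor expansion gives $|F(\vartheta^L)|=O_p(\delta^2)$. For the remainder we used $|n^{-1}\sum\Psi_ia_i|\le O_p(1)\max_i|a_i|$.

On the ball $|x-\vartheta^L|\le n^{-1/2}$ we have $\max_i|\Psi_i^\top x|=O_p(\delta)$, so the derivative of $-F$ is $H+O_p(\delta)$ there. Now $-F$ is the gradient of a strictly convex function, and $\delta^2=o(n^{-1/2})$. Hence $F$ has a unique zero, which lies within $O_p(\delta^2)$ of $\vartheta^L$. The other bounds follow because $\sqrt K\delta^2=o(\delta)$.

b) The modulus of the sum is at most

$$n|(Ec_1)^\top\vartheta^L|+Cn|\vartheta-\vartheta^L|+\Big|\sum_i(c_i-Ec_i)\Big|\,|\vartheta|.$$

These terms are $O_p(\sqrt n)$, $O_p(n\delta^2)$ and $O_p(K)$. The factors involving $c_i$ are bounded in expectation, so the bound can be integrated over $z$.

c) For $\theta^L$, take expectations. In the $i$th term of the sum, separate out the summand $b_i$ and use $|b_i|^2\le CK\bar\epsilon_i^2$. The difference $\theta-\theta^L$ contributes $O_p(n\delta^4E|a_n(X)|^2)$.

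d) Let $M_i=M_n(W_i,\epsilon_i)$ be centered matrices with $K$ columns. In $\sum_iM_i\theta^L=n^{-1}\sum_{i,k}M_ib_k^z$, the off-diagonal part has second moment at most $CE\|M_1\|_F^2$. The diagonal part has variance at most $C(K/n)E(\|M_1\|_F^2\bar\epsilon_1^2)$. With a), this gives

$$\sum_iM_i\theta=E(M_1b_1^z)+O_p\big(\{E(\|M_1\|_F^2\bar\epsilon_1^2)\}^{1/2}\big).\tag{10}$$

By the first equation in (5) and by c),

$$\sum_iw_i\mu_i^\top\theta=\sum_iw_i\nu_i^\top\theta=\sum_i\eta(\epsilon_i)\nu_i^\top\theta-\sum_i\eta'(\epsilon_i)R_i\nu_i^\top\theta+O_p(\sqrt n\delta^2).$$

Note that $EB\nu^\top=0$ and $E\phi\nu^\top=E\nu\nu^\top$.

For the first sum, take $M_i=\eta(\epsilon_i)\nu_i^\top$. Then $E(M_1b_1^z)=\tau^2\,\mathrm{tr}\{(H^{-1})_{zz}E\nu\nu^\top\}=O(\gamma_n)$. By (10) the sum is $O_p(\gamma_n^{1/2})$.

For the second, take $M_i=\eta'(\epsilon_i)\Psi_i\nu_i^\top-E\Psi\nu^\top$. The sum equals $n\theta^\top E(\nu\nu^\top)\theta+\vartheta^\top\sum_iM_i\theta$. Bessel's inequality gives $|E(M_1b_1^z)|\le C\sqrt K$, so (10) gives $|\sum_iM_i\theta|=O_p(\sqrt K)$. By a) and c), the second sum is $O_p(\gamma_n+K/\sqrt n)$.

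e) Replacing $r$ by $r^L=\phi^\top\theta^L$ costs $O_p(n\delta^4)$. The joint cumulants of $r^L$ of order $k=2,\dots,6$ are uniformly $O((K/n)^{k-1})$. Its covariance kernel $\Sigma(z,z')$ has operator norm $O(1/n)$, and $\iint\Sigma^2=O(K/n^2)$.

Expand $E(\int(r^L)^3f_Z)^2$ in cumulants. Partitions with a block of size at least three contribute $O(K^4/n^4)$. The pairings contribute

$$\iint\big\{9\Sigma(z,z)\Sigma(z,z')\Sigma(z',z')+6\Sigma(z,z')^3\big\}f_Z(z)f_Z(z')\,dz\,dz'=O(K^2/n^3).$$

Both are $o(n^{-2})$. $\square$

**Lemma 2** *The following hold.*

*a) $\max_i\|T_i\|_\infty=o_p(1)$.*

*b) $\sum_iw_iu_i(Z_i)=o_p(1)$.*

*c) $\sum_i\Lambda_i=-n\theta^\top G\theta/(2\tau^2)+o_p(1)$.*

*d) $\log\det V=\log\det(\tau^2G)+o_p(1)$.*

*e) $\log\mathcal J\le\log\det(nG)+o_p(1)$.*

*Proof* By Lemma 1 we may work on an event where $\max_i|R_i|+\|r\|_\infty\le C\delta$ and $\max_i\bar\epsilon_i\le n^{1/5}$. There $|T_i|\le C\bar\epsilon_i\delta$, which gives a). The sum in b) equals $\theta^\top\zeta-\sum_iw_i\mu_i^\top\theta$, so Lemma 1 d) applies.

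c) Put $a_i=\psi(\epsilon_i^*)+w_i/\tau^2$. Since $\int u_if_i=0$, Taylor expansion gives

$$\Lambda_i=\tfrac12\{a_i^2+\psi'(\epsilon_i^*)\}\int u_i^2f_i+\tfrac16\{a_i^3+3a_i\psi'(\epsilon_i^*)+\psi''(\epsilon_i^*)\}\int u_i^3f_i+O(\bar\epsilon_i^4\delta^4).$$

Now use $\epsilon_i^*=\epsilon_i-u_i(Z_i)$ and $w_i=\eta(\epsilon_i-R_i)$. The two expressions in braces equal

$$h_0(\epsilon_i)+h_1(\epsilon_i)u_i(Z_i)+h_2(\epsilon_i)R_i+O(\bar\epsilon_i\delta^2)\qquad\text{and}\qquad h_3(\epsilon_i)+O(\bar\epsilon_i^2\delta).$$

Here, with $a=\psi+\eta/\tau^2$,

$$h_0=a^2+\psi',\qquad h_1=-2a\psi'-\psi'',\qquad h_2=-2a\eta'/\tau^2,\qquad h_3=a^3+3a\psi'+\psi''.$$

The fourth order remainders sum to $O_p(n\delta^4)$. In the third order terms we may replace $u_i$ by $r$. By Lemma 1 c), the cost is at most $C\delta^2\sum_i\bar\epsilon_i^3|\mu_i^\top\theta|=O_p(\sqrt n\delta^2)$. Therefore

$$\begin{aligned}\sum_i\Lambda_i={}&\tfrac14\iint\{r(z)-r(z')\}^2\sum_ih_0(\epsilon_i)f_i(z)f_i(z')\,dz\,dz'\\&+\tfrac12\int r(z)^2\sum_if_i(z)\{h_1(\epsilon_i)r(Z_i)+h_2(\epsilon_i)R_i\}\,dz\\&+\tfrac16\int r(z)^3\sum_ih_3(\epsilon_i)f_i(z)\,dz+o_p(1).\end{aligned}$$

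The second line is $O_p(\sqrt n\delta^2)$ by Lemma 1 b). The sums in the first and third lines have i.i.d. terms, and they differ from their means by $O_p(\sqrt n)$ in $L^1$. Replacing them by their means costs $O_p(\sqrt n\delta^2)$. The third line is then $o_p(1)$ by Lemma 1 e). The first line becomes $\frac n2Eh_0(\epsilon)\,\theta^\top G\theta$, and $Eh_0(\epsilon)=-2\tau^{-2}+\tau^{-2}=-\tau^{-2}$.

d) Write $\bar\phi=\phi(z)-\phi(z')$. Then $V-\tau^2G=\frac12\iint\bar\phi\bar\phi^\top D$, where

$$D(z,z')=\frac1n\sum_iw_i^2\tilde f_i(z)\tilde f_i(z')-\tau^2Ef_1(z)f_1(z').$$

We have $\tilde f_i=f_i\{1+a(\epsilon_i)u_i+O(\bar\epsilon_i^2\delta^2)\}$. Hence $D=D_0+D_1+O_p(\delta^2)$ uniformly. The term $D_0$ is the centered average of $\eta(\epsilon_i)^2f_i(z)f_i(z')$, so $\|D_0\|_2=O_p(n^{-1/2})$. The other term is

$$D_1=\frac1n\sum_if_i(z)f_i(z')\big[(\eta^2a)(\epsilon_i)\{u_i(z)+u_i(z')\}-2(\eta\eta')(\epsilon_i)R_i\big].$$

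In particular $\|D\|_2=O_p(\delta)$. For every matrix $M$ we have $\iint(\bar\phi^\top M\bar\phi)^2\le CK\|M\|_F^2$. By duality, $\|V-\tau^2G\|_F^2=O_p(K\delta^2)=o_p(1)$.

Next, $\mathrm{tr}\,G^{-1}(V-\tau^2G)=K\iint kD$, where $k=\bar\phi^\top G^{-1}\bar\phi/(2K)$ is bounded and nonstochastic. By Bessel's inequality, $\iint kD_1=n^{-1}\sum_ic_i^\top\vartheta$ with $c_i$ as in Lemma 1 b). The trace is therefore $O_p(K/\sqrt n+K\delta^2)=o_p(1)$. The claim follows from $\log\det(I+M)=\mathrm{tr}M+O(\|M\|_F^2)$.

e) For any vector $x$, we have $x^\top\dot wx=\min_\alpha(x-\mathbf B\alpha)^\top\mathbf D(x-\mathbf B\alpha)$. Hence

$$\Phi^\top\dot w\,\Phi\le\sum_i\eta'(\epsilon_i-R_i)(\phi_i-\mu_i^0)(\phi_i-\mu_i^0)^\top.$$

Put $k_i=|G^{-1/2}(\phi_i-\mu_i^0)|^2$. Since $|\mu^0|^2\le CJE|\mu(X)|^2$, we have $k_i\le CK$. Also $Ek_i=K+O(\gamma_n)$. The inequality $\log\det M\le\mathrm{tr}M-K$ gives

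$$\log\mathcal J-\log\det(nG)\le\Big\{\frac1n\sum_i\eta'(\epsilon_i)k_i-K\Big\}-\frac1n\sum_i\eta''(\epsilon_i)k_iR_i+O(K\delta^2).$$

The first term is $O(\gamma_n)+O_p(K/\sqrt n)$. The second is $O_p(K/\sqrt n)$ by Lemma 1 b). $\square$

**Lemma 3** *Fix $c_0\in(0,1)$ and let $K\log n/\sqrt n\to0$. Split $\{1,\dots,n\}$ into $2q+1$ fixed blocks of nearly equal size, denoted $\mathcal N_0$ and $\mathcal N_{kj}$ for $k=1,2$ and $j\le q$. Let $w_i$ be constants with $n^{-1}\sum w_i^4\le1/c_0$. Call $i$ active if $c_0\le|w_i|\le1/c_0$, and suppose that each block has at least $c_0n$ active indices. Let $Z_i$ be independent with densities $\tilde f_i$ taking values in $[c_0,1/c_0]$.*

*Put $S=n^{-1/2}\sum_iw_i\phi(Z_i)$ and $V=\mathrm{Cov}(S)$. Let $\mathcal O$ be the event that, for each $k$ and $j$, every cell contains $Z_{ij}$ for some active $i\in\mathcal N_{kj}$. Then the measure $P(S\in\cdot\,,\mathcal O)$ has a density bounded by $(1+o(1))\det(2\pi V)^{-1/2}$, uniformly over such $w_i$ and $\tilde f_i$.*

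*Proof* The eigenvalues of $V$ lie in $[c,C]$, so $A_n=(2\pi)^{K/2}(\det V)^{-1/2}\ge c^K$. Let $\chi(t)=E(e^{\mathrm it^\top S}1_{\mathcal O})$. By Fourier inversion it suffices to show that $\int|\chi|\le(1+o(1))A_n$. For $t\in\Re^K$, write $u=t^\top\phi=\sum_ju_j(z_j)$.

*Small frequencies.* For independent copies $U,U'$ we have $|Ee^{\mathrm iU}|^2=E\cos(U-U')$. Combining this with $1-\cos x\ge x^2/2-x^4/24$ gives

$$|Ee^{\mathrm it^\top S}|\le\exp\big\{-\tfrac12t^\top Vt\,(1-C_1\|u\|_\infty^2/n)\big\}\tag{11}$$

for some constant $C_1\ge1$. Put $c_1=1/(4C_1)$ and consider the region $\|u\|_\infty^2\le c_1n$. Since $|t|\le\|u\|_\infty$, its volume is at most $n^K$. Removing $1_{\mathcal O}$ changes the integral over this region by at most

$$n^KP(\mathcal O^c)\le2Kn^Ke^{-cn/K}=o(A_n).$$

Let $\sigma_l=2^lC_2K\log n$. By (11), the set $\|u\|_\infty^2\le\sigma_0$ contributes at most $A_n(1-C_1\sigma_0/n)^{-K/2}=(1+o(1))A_n$.

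Now take a shell $\sigma_l<\|u\|_\infty^2\le2\sigma_l$ with $\sigma_l\le c_1n$, and put $x=2C_1\sigma_l/n\le1/2$. The shell contributes at most $A_n(1-x)^{-K/2}$ times the probability that $\|u\|_\infty^2>\sigma_l$ when $t\sim N(0,V^{-1}/(1-x))$. Under this law, the values of the $u_j$ at the knots are normal with variance at most $CK$. The contribution is therefore at most

$$CA_nK\exp(CK\sigma_l/n-c\sigma_l/K).$$

Since $K^2/n\to0$, these bounds sum to $o(A_n)$ when $C_2$ is large.

*Large frequencies.* By independence, $\chi=\chi_0\chi_1\chi_2$. The factor $\chi_0$ comes from $\mathcal N_0$. For $k=1,2$, the factor $\chi_k$ comes from $\bigcup_j\mathcal N_{kj}$ and includes the indicator of the corresponding part of $\mathcal O$.

Suppose $\|u\|_\infty^2>c_1n$. Then there is a $j$ such that, for every active $i$, the function $U=w_iu_j/\sqrt n$ has $\|U\|_\infty\ge c_2$, where $c_2=c_0\sqrt{c_1}/q<1$. This function is continuous and has a zero. So for every real $\alpha$ there is a point at which $U-\alpha$ is at distance at least $c_2/2$ from $2\pi\mathbb Z$.

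On the cell containing that point, $U$ is linear. If it varies by at most $c_2/4$ there, then $1-\cos(U-\alpha)\ge c$ throughout the cell. Otherwise the mean of $\cos(U-\alpha)$ over the cell is at most $\sup_{x\ge c_2/8}|\sin x|/x<1$. In both cases $\int_0^1\cos(U-\alpha)\le1-c/J$. Hence $|\int_0^1e^{\mathrm iU}|\le1-c/J$. Since $u$ is additive and $\tilde f_i\ge c_0$, we obtain $|Ee^{\mathrm iw_iu(Z_i)/\sqrt n}|\le1-c/K$. Therefore

$$|\chi_0(t)|\le e^{-cn/K}\qquad\text{when }\|u\|_\infty^2>c_1n.\tag{12}$$

It remains to bound $\int|\chi_1\chi_2|$. Fix $k$, and condition on the cells of all coordinates in $\bigcup_j\mathcal N_{kj}$. On the relevant part of $\mathcal O$, choose for each $j$ and each cell one active $i\in\mathcal N_{kj}$ with $Z_{ij}$ in that cell. Condition further on all coordinates except these $K$.

The chosen variables are then independent, with densities at most $J/c_0^2$. The partial sum of $S$ over these blocks is an affine function of them. Its matrix has columns $n^{-1/2}w_i\dot\phi_{jl}$, where $\dot\phi_{jl}$ is the slope of $\phi$ in $z_j$ on cell $l$. Since each $u_j$ has a zero,

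$$\sum_{j,l}(t^\top\dot\phi_{jl})^2=J\sum_j\int(u_j')^2\ge\sum_j\|u_j\|_\infty^2\ge|t|^2.$$

The absolute determinant is thus at least $(c_0/\sqrt n)^K$. The partial sum, restricted to its part of $\mathcal O$, therefore has a density bounded by $(J\sqrt n/c_0^3)^K\le n^{2K}$ for large $n$. By Plancherel's theorem, $\int|\chi_k|^2\le(2\pi)^Kn^{2K}$.

By (12) and the Cauchy–Schwarz inequality, the large frequencies contribute at most $(2\pi)^Kn^{2K}e^{-cn/K}=o(A_n)$. $\square$
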